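# The resolution limit of exact coarse graining for oscillator chains

Claude

*Autonomous unpublished manuscript*

> **ABSTRACT:** We determine how local an exact coarse graining of a harmonic chain can be. Here exact means that $n$ linearly independent averages of the $N$ displacements, taken with nonnegative weights, obey the closed equations of motion of a network with nonnegative springs. For every chain we compute the optimal values of two measures of locality from the frequencies alone. Both are attained by one and the same coarse graining, and by no other. It keeps the slowest modes and returns a shorter chain. When the masses and spring constants lie between fixed positive bounds, and the ends are both free or both fixed, the least possible width of the averages is of order $\sqrt{N(N-n)/n}$ sites. This holds for homogeneous, layered and random chains alike. For the homogeneous ring we prove the corresponding lower bound, with width measured in cubic mean.

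## 1 Introduction

Model reduction selects a subspace of variables to keep. Coarse graining asks for more. The variables should be averages over small regions, and their dynamics should describe a physical system of the original kind.

Reynolds [1] used Hankel singular values to select the subspace for oscillator systems. Over long times these rank a mode of frequency $\omega$ by $\omega+\omega^{-1}$, so a soft chain is reduced to its slow modes. For the homogeneous chain the modes are plane waves, and the reduction was identified with local coarse graining, in agreement with Brun and Hartle [2]. For layered and random chains the modes are not plane waves, and the reduction was judged nonlocal.

A subspace has many bases, however, and normal modes are only one choice. This suggests a question. *If the reduced model must itself be a system of masses and springs, whose coordinates are weighted averages of the original displacements, how narrow can those averages be?*

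Counting degrees of freedom suggests $N/n$ sites. We show that the answer is of order $\sqrt{N(N-n)/n}$, for every chain of bounded contrast with two free or two fixed ends. In this sense heterogeneity is no obstacle to locality, since the width is a vanishing fraction of the chain as $n\to\infty$. On the other hand, even the homogeneous chain has no exact block transformation of bounded range with nonnegative springs. Halving it requires a width of order $\sqrt N$.

The same algebraic problem arises for Markov chains, where it is called intertwining. Intertwinings with a prescribed part of the spectrum can be obtained by perturbing the trivial one [5]. Miclo and Patie [3] pose the problem of finding the largest link that keeps the low spectrum, and give an explicit link for the Ehrenfest chain. Avena, Castell, Gaudillière and Mélot [4] argue that exact solutions tend to overlap strongly, and they ask for a Heisenberg principle limiting localization on general graphs. For birth-and-death chains, our main theorem supplies such a principle and identifies the optimal link. We use the two measures of locality defined below, rather than the squeezing functional of [4]. In control theory, Cheng, Scherpen and Besselink [11] restore network form after balanced truncation, without requiring the new coordinates to be averages. The number of states needed by exact relaxation models is studied in [13].

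The ingredients of our optimal coarse graining are classical. Its elementary step is a Cholesky step with an exact shift [9]. The product of all its factors is the nonnegative kernel of Micchelli and Willoughby [6], which is also used in [4]. Related stepwise intertwinings, with pure birth processes as targets, appear in [7, 8]. Its rows form a Bernstein-type basis, of the kind that is optimal among totally positive bases in curve design [10]. Our main contribution is the converse: no other coarse graining does as well, whichever modes it keeps and however its coarse masses are connected.

Section 2 gives the definitions. Section 3 states the results, first for general chains and then for the chains of [1] and [2]. The proofs are in the appendices.

## 2 A tutorial on exact coarse graining

### 2.1 Chains and Their Reductions

A *chain* is the system
$$m_i\ddot z_i=k_{i-1}(z_{i-1}-z_i)+k_i(z_{i+1}-z_i)+m_iu_i,\qquad 1\le i\le N,$$
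with $z_0=z_{N+1}=0$. The masses and $k_1,\dots,k_{N-1}$ are positive. An end is *free* if its spring, $k_0$ or $k_N$, vanishes, and *fixed* if that spring is positive.

We write the system as $\ddot z=-Lz+u$. The matrix $L$ has simple eigenvalues $\lambda_l=\omega_l^2$, listed in increasing order. Its eigenvectors $\phi_l$ are normalized by $\sum_i m_i\phi_l(i)^2=1$, with $\phi_1>0$. Throughout, $2\le n<N$.

**Definition 2.1.1.** An *exact coarse graining* of order $n$ is an $n\times N$ matrix $\Lambda$, together with an $n\times n$ matrix $\tilde L$, such that

1. $\Lambda$ has nonnegative entries, unit row sums and rank $n$;
2. $\tilde L\Lambda=\Lambda L$;
3. $\tilde L$ is irreducible and has nonpositive off-diagonal entries.

It is *reciprocal* if $\tilde M\tilde L$ is symmetric for some positive diagonal matrix $\tilde M$.

The averages $\tilde z=\Lambda z$ then satisfy $\ddot{\tilde z}=-\tilde L\tilde z+\Lambda u$, with neither noise nor memory. In the reciprocal case this is a network of masses and nonnegative springs, with no restriction on its graph.

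The row space of $\Lambda$ is invariant under $L$. Hence the set $S=\{l:\Lambda\phi_l\ne0\}$ of *retained modes* has $n$ elements, and $\tilde L$ has the eigenvalues $\lambda_l$, $l\in S$. Always $1\in S$. For a chain with equal masses and fixed ends, the ranking of [1] selects $S=\{1,\dots,n\}$ whenever $\omega_n\omega_N<1$.

### 2.2 Measures of Locality

$\bullet$ **Width**

Each row of $\Lambda$ is a probability distribution on the sites $1,\dots,N$. The *width* $W(\Lambda)$ is the largest standard deviation of a row.

$\bullet$ **Removing the walls**

The other two measures are adapted to the chain. Let $\Phi=\operatorname{diag}\phi_1$ and $\tilde\Phi=\operatorname{diag}(\Lambda\phi_1)$, and put
$$L^\circ=\Phi^{-1}(L-\lambda_1)\Phi,\qquad \tilde L^\circ=\tilde\Phi^{-1}(\tilde L-\lambda_1)\tilde\Phi,\qquad \Lambda^\circ=\tilde\Phi^{-1}\Lambda\Phi .$$
Then $L^\circ$ is a chain with free ends. Its masses, springs and eigenvalues are
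$$\mu_i=m_i\phi_1(i)^2,\qquad \kappa_i=k_i\phi_1(i)\phi_1(i+1),\qquad \theta_l=\lambda_l-\lambda_1 .$$
The pair $(\Lambda^\circ,\tilde L^\circ)$ is an exact coarse graining of $L^\circ$, and reciprocity is preserved. If both ends are already free, the three matrices are unchanged.

The matrix $-\tilde L^\circ$ generates an irreducible Markov process. Its stationary law $\tilde\mu$ satisfies $\tilde\mu\Lambda^\circ=\mu$. Let $(J,X)$ be a random pair with law $\tilde\mu_j\Lambda^\circ_{ji}$, so that $X$ is a site and $J$ is the cell to which it is assigned. Let $(J',X')$ be an independent copy.

$\bullet$ **Overlap**

Let $s(i)=\sum_{a<i}\kappa_a^{-1}$ be the displacement of $L^\circ$ under unit tension, and let $\xi=\Lambda^\circ s$. The *overlap* is
$$\mathcal O(\Lambda)=\tfrac12\,\mathbb E|s(X)-s(X')|-\tfrac12\,\mathbb E|\xi_J-\xi_{J'}| .$$
Equivalently, it is the mean of $|s(X)-s(X')|$, counted only when the two sites and their cells lie in opposite orders. Ties $\xi_J=\xi_{J'}$ count one half.

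$\bullet$ **Gain**

The slowest nonconstant mode of $L^\circ$ is $\chi=\phi_2/\phi_1$. The *gain* is the fraction of its variance that survives averaging:
$$\gamma(\Lambda)=\sum_j\tilde\mu_j(\Lambda^\circ\chi)_j^2=1-\mathbb E\operatorname{Var}(\chi(X)\mid J).$$
Local coarse grainings have small overlap and gain near one.

### 2.3 Hitting Times

Let $t(i,l)$ be the mean time for the process generated by $-\tilde L^\circ$ to reach $l$ from $i$. These times obey the triangle inequality. The fundamental matrix $Z=\int_0^\infty(e^{-t\tilde L^\circ}-\mathbf 1\tilde\mu)\,dt$ satisfies
$$Z\mathbf 1=0,\qquad Z\tilde L^\circ=I-\mathbf 1\tilde\mu,\qquad \tilde\mu_l\,t(i,l)=Z_{ll}-Z_{il};$$
see [12, Ch. 2]. Consequently, for every vector $g$,
$$g_i-g_j=\sum_l\tilde\mu_l(\tilde L^\circ g)_l\,[t(j,l)-t(i,l)]. \tag{1}$$
Also, for every $i$,
$$\sum_l\tilde\mu_l\,t(i,l)=\operatorname{Tr}Z=:\tilde{\mathcal K}. \tag{2}$$
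This is Kemeny's constant, the sum of the reciprocals of the nonzero eigenvalues of $\tilde L^\circ$. For the original chain it is $\mathcal K=\sum_{l\ge2}\theta_l^{-1}$.

## 3 Coarse Graining of Oscillator Chains

### 3.1 General Chains

A suitable average of neighboring masses removes exactly the fastest mode of a chain and leaves another chain. Repeating this step gives the *canonical coarse graining* $\Lambda_n$.

**Theorem 3.1.1 (Upper Bound).** Every chain has an exact coarse graining $\Lambda_n$ whose coarse model is a chain with the same types of ends and with frequencies $\omega_1,\dots,\omega_n$. Row $j$ is positive exactly on the sites $j,\dots,j+N-n$, and
$$W(\Lambda_n)^2\le\frac14+\frac{2\max_i k_i}{\min_i m_i}\sum_{l>n}\frac1{\omega_l^2}.$$

Our main result is that this coarse graining is the unique optimum.

**Theorem 3.1.2 (Lower Bound).** Let $\Lambda$ be an exact coarse graining of order $n$ of any chain, with retained modes $S$.

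(a) Whether or not it is reciprocal,
$$\mathcal O(\Lambda)\ \ge\ \sum_{l\notin S}\frac1{\omega_l^2-\omega_1^2}\ \ge\ \sum_{l>n}\frac1{\omega_l^2-\omega_1^2}.$$

(b) If it is reciprocal,
$$\gamma(\Lambda)\ \le\ \prod_{l\notin S}\frac{\omega_l^2-\omega_2^2}{\omega_l^2-\omega_1^2}\ \le\ \prod_{l>n}\frac{\omega_l^2-\omega_2^2}{\omega_l^2-\omega_1^2}.$$

In each part, the outer terms are equal if and only if $\Lambda=\Lambda_n$ up to the order of the rows.

The two theorems are proved in Appendices A and B. Each discarded mode has a definite cost in locality, and slow modes cost the most. Demanding the most local exact description therefore selects the slow modes without any reference to response. It also forces nearest-neighbor coupling.

For example, the binomial link between Ehrenfest chains in [3] is canonical, by Lemma A.3.1 below. It is therefore the unique optimum in both senses.

### 3.2 The Linear Harmonic Chain

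$\bullet$ **The layered and random chains**

**Theorem 3.2.1 (Square-Root Law).** Let both ends be free or both be fixed, and let all masses and nonzero spring constants lie in $[1/\rho,\rho]$. There are constants $c,C>0$, depending only on $\rho$, such that
$$c\sqrt{\frac{N(N-n)}{n}}\ \le\ \inf_\Lambda W(\Lambda)\ \le\ W(\Lambda_n)\ \le\ C\sqrt{\frac{N(N-n)}{n}} .$$
The infimum is over reciprocal exact coarse grainings of order $n$. If the ends are free, the lower bound also holds without reciprocity.

The proof is in Appendix C.1. The arrangement of the springs plays no role, so the theorem covers the layered chain of [1] and every sample of its random chain.

$\bullet$ **The homogeneous chain**

With fixed ends, $\omega_l\propto\sin l\eta$, where $\eta=\pi/(2N+2)$. The product in Theorem 3.1.2 telescopes, giving
$$\gamma(\Lambda_n)=\frac{\sin(n-1)\eta}{\sin(n+2)\eta}\cdot\frac{\cos\eta}{\cos2\eta}\ \longrightarrow\ \frac{n-1}{n+2}\qquad(N\to\infty).$$

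The square-root law comes from the sign of the coarse springs. To see this, take free ends and put $x_i=\pi(i-\frac12)/N$ and $y_j=\pi(j-\frac12)/n$. Let
$$F(t)=1+2\sum_{k=1}^{n-1}c_k\cos kt\ \propto\ \Big|\sum_{a=1}^n\sin\frac{\pi a}{n+1}\,e^{\mathrm iat}\Big|^2$$
be the Fejér–Korovkin kernel, for which $c_k>0$ and $c_1=\cos\frac{\pi}{n+1}$. The matrix
$$\Lambda_{ji}=\frac{F(x_i-y_j)+F(x_i+y_j)}{2N}$$
sends the mode $\cos kx_i$ to $c_k\cos ky_j$ for $k<n$, where $c_0=1$, and annihilates the other modes. It thus satisfies conditions 1 and 2 with a symmetric $\tilde L$. The inequality $t^2\le\frac{\pi^2}2(1-\cos t)$ on $[-\pi,\pi]$ gives $W\le\pi N/(2n+2)$. The width $N/n$ is therefore available once condition 3 is dropped.

$\bullet$ **The ring**

The proof of Theorem 3.1.2 uses the ends of the chain, but the obstruction persists without them. Definition 2.1.1 applies verbatim to the homogeneous ring of [2], for which $(Lz)_i=2z_i-z_{i-1}-z_{i+1}$ on $\mathbb Z_N$. With $|\cdot|$ denoting distance on $\mathbb R/N\mathbb Z$, put
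$$W_3(\Lambda)=\max_j\min_y\Big(\sum_i\Lambda_{ji}|i-y|^3\Big)^{1/3}.$$

**Theorem 3.2.2 (Ring).** There is an absolute constant $c>0$ such that every exact coarse graining of order $n$ of the homogeneous ring, reciprocal or not, satisfies
$$1+W_3(\Lambda)\ge c\sqrt{N(N-n)/n}.$$

The proof is in Appendix C.2.

## 4 Conclusions and Future Directions

The slow-mode reduction of any chain can be realized as a shorter chain whose coordinates are averages. This realization is the unique most local one in overlap and in gain. For the chains of Theorem 3.2.1, with $n\le N/2$, its width is of the order of the geometric mean of the block size $N/n$ and the system size $N$. Disorder affects only the constant.

Several questions remain open. We have no matching construction on the ring and no lower bound in higher dimensions. Our widths are moments, so we do not exclude narrow averages with heavy tails. The rank condition excludes redundant coarse variables, which might permit finer resolution. Finally, recovering the slow modes from the averages requires signed weights, and we have not optimized the conditioning of that step.

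## A The canonical coarse graining

### A.1 Removing one mode

Let $M=\operatorname{diag}(m_i)$ and $\Omega^2=M^{1/2}LM^{-1/2}$. The matrix $I-\Omega^2/\lambda_N$ is positive semidefinite, singular and tridiagonal, with positive off-diagonal entries. By the three-term recurrence, its null vector has a nonzero last entry. Its leading block of size $N-1$ is therefore positive definite. Cholesky factorization gives
$$I-\Omega^2/\lambda_N=B^{\mathsf T}B,$$
where $B$ is $(N-1)\times N$ and upper bidiagonal, with both diagonals positive.

Put $V=\operatorname{diag}(BM^{1/2}\mathbf 1)$, $A=V^{-1}BM^{1/2}$ and $\Gamma=M^{-1/2}B^{\mathsf T}V$. Then
$$A\mathbf 1=\mathbf 1,\qquad \Gamma A=I-L/\lambda_N. \tag{3}$$
Define $L'=\lambda_N(I-A\Gamma)$, so that $L'A=AL$.

The matrix $V^2L'$ is symmetric and tridiagonal, with negative off-diagonal entries. The vector $L'\mathbf 1=AL\mathbf 1$ vanishes except at fixed ends, where it is positive. Thus $L'$ is a chain with mass matrix $V^2$ and the same types of ends. Since $A\Gamma$ is similar to $BB^{\mathsf T}$, the eigenvalues of $L'$ are $\lambda_1,\dots,\lambda_{N-1}$.

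Let $\Lambda_n$ be the product of $N-n$ successive matrices $A$. It is an exact coarse graining with the supports stated in Theorem 3.1.1.

### A.2 The width

Put $x_i=\sum_{1\le a<i}k_a^{-1}$ and $h_i=\sum_{a<i}m_a(x_i-x_a)$. At interior sites,
$$L\mathbf 1=0,\qquad Lx=0,\qquad Lh=-1. \tag{4}$$
Since $L'A=AL$, the vectors $Ax$ and $Ah$ satisfy (4) at the interior sites of $L'$.

Let $\mathcal H_N$ be the piecewise linear function through the points $(x_i,h_i)$, and let $\mathcal H_{N-1}$ be the one through the points $((Ax)_j,(Ah)_j)$. The new abscissae interlace the old ones, and the two functions agree at the new abscissae.

For an old interior site $a$, row $a$ of $\Gamma$ is supported on $\{a-1,a\}$. By (3) and (4), it sends $\mathbf 1$ to $1$ and $Ax$ to $x_a$. It therefore performs linear interpolation at $x_a$, and
$$\mathcal H_{N-1}(x_a)=(\Gamma Ah)_a=h_a+1/\lambda_N .$$
Hence $\mathcal H_{N-1}\le\mathcal H_N+1/\lambda_N$ on the domain of $\mathcal H_{N-1}$. Iterating, and evaluating at $y=(\Lambda_nx)_j$, we obtain
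$$(\Lambda_nh)_j-\mathcal H_N(y)\le\sum_{l>n}\lambda_l^{-1}. \tag{5}$$

Choose $b$ with $x_b\le y\le x_{b+1}$, and let $\ell$ be the affine function that equals $\mathcal H_N$ on this interval. The left side of (5) is the mean of $h_i-\ell(x_i)$ under row $j$. The slope of $\mathcal H_N$ increases by $m_a$ at each interior $x_a$, so
$$h_i-\ell(x_i)\ge\frac{\min m}{2\max k}\Big[\big(i-b-\tfrac12\big)^2-\tfrac14\Big].$$
Averaging over row $j$ completes the proof of Theorem 3.1.1. $\square$

### A.3 Rigidity

**Lemma A.3.1.** Suppose that an exact coarse graining has $S=\{1,\dots,n\}$ and tridiagonal $\tilde L$. Suppose also that the first column of $\Lambda$ is supported on row $1$, and the last column on row $n$. Then $\Lambda=\Lambda_n$.

*Proof.* The unit vector $e_i$ lies in the span of $e_1,Le_1,\dots,L^{i-1}e_1$, and $\Lambda L^ae_1=\tilde L^a\Lambda e_1$. Hence column $i$ is supported on rows $j\le i$. The same argument applies from the other end, so row $j$ is supported in $\{j,\dots,j+N-n\}$.

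The rows of $\Lambda_n$ are a basis of the same row space, and they have exactly these supports. Expand row $j$ of $\Lambda$ in this basis. Its vanishing on the left excludes the basis rows before $j$, and its vanishing on the right excludes those after $j$. The unit row sum fixes the remaining coefficient. $\square$

## B Proof of the lower bound

By Section 2.2 we may work with $L^\circ$, $\tilde L^\circ$ and $\Lambda^\circ$, and we drop the superscripts in this appendix. The transformation preserves the hypotheses of Lemma A.3.1. In both parts of Theorem 3.1.2 the second inequality follows from the ordering of the eigenvalues, and it is strict unless $S=\{1,\dots,n\}$.

### B.1 The overlap

The vector with entries $\mu_i(Ls)_i$ is $e_N-e_1$. Since $\tilde L\xi=\Lambda Ls$, it follows that
$$\tilde\mu_l(\tilde L\xi)_l=\alpha_l-\beta_l,$$
where $\alpha$ and $\beta$ are the laws of $J$ given $X=N$ and given $X=1$. By (1),
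$$\xi_i-\xi_j=\sum_l(\alpha_l-\beta_l)\,[t(j,l)-t(i,l)]. \tag{6}$$
The bracket lies between $-t(i,j)$ and $t(j,i)$. Therefore
$$|\xi_i-\xi_j|\le t(i,j)+t(j,i). \tag{7}$$
Averaging with (2) gives $\frac12\mathbb E|\xi_J-\xi_{J'}|\le\tilde{\mathcal K}$.

Suppose that $\tilde L$ is tridiagonal, $\alpha=e_n$ and $\beta=e_1$. Hitting times then add along the chain, so (6) gives equality in (7). This applies to $\Lambda_n$. It also applies to $\Lambda=I$, which shows that $\frac12\mathbb E|s(X)-s(X')|=\mathcal K$. Hence
$$\mathcal O(\Lambda)\ge\mathcal K-\tilde{\mathcal K}=\sum_{l\notin S}\theta_l^{-1},$$
with equality for $\Lambda_n$.

Conversely, suppose that the outer terms in (a) are equal. Then $S=\{1,\dots,n\}$, and (7) is an equality for every pair. The $\xi_j$ are thus distinct, and we order the rows so that they increase. For $i<j<l$, additivity of the left side of (7) forces
$$t(i,l)=t(i,j)+t(j,l),\qquad t(l,i)=t(l,j)+t(j,i).$$
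The process therefore cannot pass between $i$ and $l$ without visiting $j$, so $\tilde L$ is tridiagonal.

Now take $(i,j)=(n,1)$ in (6). The bracket increases strictly with $l$, from $-t(n,1)$ to $t(1,n)$. Equality forces $\alpha=e_n$ and $\beta=e_1$, and Lemma A.3.1 applies. This proves (a). $\square$

*Remark.* For free ends the argument tolerates some inexactness. Assume only that $\Lambda$ is stochastic, that $\tilde L$ satisfies condition 3 with zero row sums, and that $\tilde\mu\Lambda=\mu$. Put $q=\frac12\sum_l\tilde\mu_l|(\tilde L\xi)_l|$. Then $\tilde\mu_l(\tilde L\xi)_l=q(\alpha_l-\beta_l)$ for some probability vectors $\alpha$ and $\beta$, and the same proof gives $\mathcal O\ge\mathcal K-q\tilde{\mathcal K}$.

### B.2 The gain

The inequality in the next lemma also follows from the theorem of Micchelli and Willoughby [6]. We give a direct proof because we need the case of equality.

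**Lemma B.2.1.** Let $Q$ be an irreducible $n\times n$ matrix with zero row sums and nonpositive off-diagonal entries, self-adjoint in $\ell^2(\nu)$ for a positive probability vector $\nu$. Let its eigenvalues be $0=a_1<a_2<a_3\le\dots\le a_n$, and let $\psi$ be a normalized eigenvector for $a_2$. Put
$$\Pi(Q)=\prod_{l\ge3}(1-a_2/a_l)^{-1}.$$

(i) If $Q$ is tridiagonal, then $\psi_1\psi_n=-\Pi(Q)$.

(ii) In general, $|\min\psi|\cdot\max\psi\le\Pi(Q)$. If equality holds, the entries of $\psi$ are distinct, and $Q$ is tridiagonal when the nodes are ordered by them.

*Proof.* (i) The matrix $\prod_{l\ge3}(I-Q/a_l)$ is a polynomial of degree $n-2$ in a tridiagonal matrix, so its $(1,n)$ entry vanishes. By the spectral theorem this entry equals $\nu_n[1+\psi_1\psi_n/\Pi(Q)]$.

(ii) Let $v_1<\dots<v_p$ be the distinct values of $\psi$, and let $c_{ij}=-\nu_iQ_{ij}$. Form a free chain $\hat Q$ on these values, with masses $\nu\{\psi=v_b\}$ and springs
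$$\hat c_b=\frac1{v_{b+1}-v_b}\sum_{\psi_i\le v_b<\psi_j}c_{ij}(\psi_j-\psi_i)>0 .$$
For any function $F$ and any pair with $\psi_i<\psi_j$, the Cauchy–Schwarz inequality gives
$$\big(F(\psi_j)-F(\psi_i)\big)^2\le(\psi_j-\psi_i)\sum_{b:\ \psi_i\le v_b<\psi_j}\frac{\big(F(v_{b+1})-F(v_b)\big)^2}{v_{b+1}-v_b}.$$
Multiply by $c_{ij}$ and sum. The energy of $F\circ\psi$ in $Q$ is then at most the energy of $F$ in $\hat Q$, while their norms agree. By the min-max principle, the eigenvalues of $\hat Q$ satisfy $\hat a_l\ge a_l$ for $l\le p$.

Summing the equation $\nu_j(Q\psi)_j=a_2\nu_j\psi_j$ over $\{\psi_j>v_b\}$ gives
$$\hat c_b(v_{b+1}-v_b)=a_2\sum_{\psi_j>v_b}\nu_j\psi_j .$$
Taking differences in $b$ shows that $\hat Qv=a_2v$. Hence $\hat a_2=a_2$, and (i) yields
$$|v_1|\,v_p=\Pi(\hat Q)\le\Pi(Q).$$
Equality requires $p=n$ and $\hat a_l=a_l$ for all $l$. In that case $\hat Q-Q$ is positive semidefinite in $\ell^2(\nu)$ and has zero trace, so it vanishes. $\square$

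We now prove (b). If $2\notin S$, then $\gamma=0$ and the middle product also vanishes. Otherwise $\psi=\Lambda\chi/\sqrt\gamma$ is a normalized eigenvector of $\tilde L$ for $\theta_2$.

The adjoint $\Lambda^*:\ell^2(\tilde\mu)\to\ell^2(\mu)$ is conditional expectation given $X$. Reciprocity gives $L\Lambda^*=\Lambda^*\tilde L$. Since $\theta_2$ is simple, $\Lambda^*\psi$ is a multiple of $\chi$, and pairing with $\chi$ shows that
$$\mathbb E[\psi_J\mid X=i]=\sqrt\gamma\,\chi_i . \tag{8}$$
By part (i) of the lemma, $\chi_1\chi_N=-\Pi(L)$. Choose the sign of $\chi$ so that $\chi_N>0$. Then (8) at the two ends and part (ii) give
$$\gamma\,\Pi(L)\le|\min\psi|\cdot\max\psi\le\Pi(\tilde L). \tag{9}$$
This is the asserted bound, because $\Pi(\tilde L)/\Pi(L)=\prod_{l\notin S}(1-\theta_2/\theta_l)$.

For $\Lambda_n$, equation (8) gives $\gamma\chi_1\chi_N=\psi_1\psi_n$, so equality holds by (i). Conversely, equality in (9) makes $\tilde L$ tridiagonal in the order of $\psi$. It also concentrates the laws of $J$ given $X=1$ and given $X=N$ on the two end nodes. If moreover $S=\{1,\dots,n\}$, Lemma A.3.1 applies. $\square$

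## C Estimates in real space

### C.1 Chains of bounded contrast

Here all constants depend only on $\rho$, and $\asymp$ denotes comparability up to such constants. Put $\tau=N(N-n)/n$, which is at least one. Then
$$\sum_{l=n+1}^N\frac{N^2}{l^2}\asymp\tau .$$
Min-max comparison with the homogeneous chain gives $\lambda_l\asymp l^2/N^2$ for $l\ge2$. The upper bound in Theorem 3.2.1 therefore follows from Theorem 3.1.1.

$\bullet$ **Free ends**

Let $D=|s(X)-\xi_J|$, let $D'$ be its primed copy, and let $R=|s(X)-s(X')|$. A pair contributes to the overlap only if $R\le D+D'$. By symmetry,
$$\mathcal O\le2\,\mathbb E\big[R\,\mathbf 1\{R\le2D\}\big].$$
Given $(J,X)$, at most $4D\max\kappa$ sites have $0<R\le2D$. Also $\mathbb ED^2\le W^2/(\min\kappa)^2$. Since $\mu_i$ and $\kappa_i$ are $m_i$ and $k_i$ divided by the total mass,
$$\mathcal O\le16\max\mu\cdot\max\kappa\cdot\mathbb ED^2\le16\rho^4W^2 .$$
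Theorem 3.1.2(a) now gives $W^2\ge c\tau$.

$\bullet$ **Fixed ends**

Let $\delta_i=\min(i,N+1-i)$, and extend $\phi_1$ by zero at the walls. The tension $k_i(\phi_1(i+1)-\phi_1(i))$ decreases with $i$ and changes sign. Its total decrease is $\lambda_1\sum m_i\phi_1(i)\le CN^{-3/2}$. Moreover, $\phi_1$ is concave in the coordinate $\sum_{0\le a<i}k_a^{-1}$, and its maximum is at least $cN^{-1/2}$. These facts give
$$\phi_1(i)\asymp\delta_iN^{-3/2},\qquad \mu_i\asymp\kappa_i\asymp\delta_i^2/N^3 .$$
The same estimates hold for the homogeneous chain. Min-max comparison of the two transformed chains therefore gives
$$\theta_l\asymp\sin^2l\eta-\sin^2\eta\asymp l^2/N^2\qquad(l\ge2).$$

Next we bound the slope of $\chi$. Its eigenvalue equation gives
$$\kappa_i(\chi_{i+1}-\chi_i)=\theta_2\sum_{a>i}\mu_a\chi_a=-\theta_2\sum_{a\le i}\mu_a\chi_a .$$
One of these sums runs over a set of $\mu$-mass at most $C\delta_i^3/N^3$. By Cauchy–Schwarz, $|\chi_{i+1}-\chi_i|\le C(N\delta_i)^{-1/2}$. Since $\chi$ changes sign, summation gives $\max|\chi|\le C$. Inserting this in the same identity gives $|\chi_{i+1}-\chi_i|\le C/N$.

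Finally, $\Lambda^\circ_{ji}\le\Lambda_{ji}\max\phi_1/(\Lambda\phi_1)_j$, and
$$\sum_j\frac{\tilde\mu_j}{(\Lambda\phi_1)_j}=\mathbb E\frac1{\phi_1(X)}=\sum_im_i\phi_1(i)\le CN^{1/2}.$$
Hence $\mathbb E\operatorname{Var}(X\mid J)\le CW^2$, and so $1-\gamma\le CW^2/N^2$. On the other hand, $\theta_2\sum_{l>n}\theta_l^{-1}\asymp\tau/N^2\le1$, so Theorem 3.1.2(b) gives
$$1-\gamma\ge1-\exp\Big(-\theta_2\sum_{l>n}\theta_l^{-1}\Big)\ge c\tau/N^2 .$$
This completes the proof of Theorem 3.2.1. $\square$

### C.2 The ring

Here all constants are absolute. We have $\tilde L\mathbf 1=0$, the law $\tilde\mu\Lambda$ of $X$ is uniform, and $\mathcal K=(N^2-1)/12$. The spectrum of $\tilde L$ is part of that of $L$, counted with multiplicity, and $\lambda_l\le\pi^2l^2/N^2$. Hence $\mathcal K-\tilde{\mathcal K}\ge c\tau$. With $r=1+3W_3$, it suffices to prove
$$\tilde{\mathcal K}\ge\mathcal K-Cr^2. \tag{10}$$

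Write $\nu_j$ for row $j$ of $\Lambda$. Let $y_j\in\mathbb R/N\mathbb Z$ minimize the mean square distance under $\nu_j$. The signed displacement from $y_j$, taken in $(-N/2,N/2]$, has mean zero, since otherwise a shift of $y_j$ would lower the mean square. The point $y_j$ is within $2W_3$ of the center in the definition of $W_3$. The cubic mean of the displacement is therefore at most $r$.

$\bullet$ **A bound on hitting times**

Put $T_j=\sum_i\tilde\mu_i\,t(i,j)$, so that $\sum_j\tilde\mu_jT_j=\tilde{\mathcal K}$. Average (1) over $i$ and use $\tilde\mu\tilde L=0$. This gives
$$\tilde\mu(g)-g_j=\sum_l\tilde\mu_l(\tilde Lg)_l\,b_l,\qquad b_l=t(j,l)-T_l+T_j. \tag{11}$$
By (2) and the triangle inequality,
$$0\le b_l\le\tilde{\mathcal K}+T_j,\qquad \sum_l\tilde\mu_lb_l=T_j .$$

$\bullet$ **Test functions**

For $|u|\le N/2$ and $\sigma=\pm1$, define the $N$-periodic functions
$$h(u)=\tfrac12|u|(N-|u|),\qquad d(u)=\frac{N^2}{8\pi}\sin\frac{2\pi u}N\Big(1+\cos\frac{2\pi u}N\Big),\qquad f_\sigma=h-|d|+\sigma d .$$
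The lattice average of $h(\cdot-y)$ equals $\mathcal K$ for integer $y$ and is concave between integers. It is thus always at least $\mathcal K$.

Let $I_\sigma=\{\sigma d\ge0\}$, a half circle with endpoints $E=\{0,N/2\}$. Put
$$U_\sigma(u)=\max_{|v|\le1}\operatorname{dist}(u+v,I_\sigma).$$
We have $d'(0)=N/2$ and $d''(0)=0$. Also $d$ has a triple zero at $N/2$, and $|d'''|\le C/N$. It follows that $f_\sigma$ is twice continuously differentiable, with $-f_\sigma''=1$ on $I_\sigma$ and $-f_\sigma''=1-2\sigma d''$ elsewhere. Consequently
$$Lf_\sigma\le1+\frac CNU_\sigma,\qquad f_\sigma\ge h-CNU_\sigma,\qquad f_\sigma(u)\le\frac{\sigma N}2u+Cu^2. \tag{12}$$

Fix $j$ and define
$$g_l=\max_\sigma\nu_l\big(f_\sigma(\cdot-y_j)\big).$$
A maximizing sign $\sigma_{jl}$ is the sign of $\nu_l(d(\cdot-y_j))$, with either choice allowed when this vanishes. Put
$$\varepsilon_j=\sum_l\tilde\mu_l\,\nu_l\big(U_{\sigma_{jl}}(\cdot-y_j)\big).$$
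For $f=f_{\sigma_{jl}}(\cdot-y_j)$ we have $g\ge\Lambda f$, with equality at $l$. Conditions 2 and 3 then give $(\tilde Lg)_l\le\nu_l(Lf)$. From (11) and (12),
$$\tilde\mu(g)-g_j\le T_j+\frac CN(\tilde{\mathcal K}+T_j)\varepsilon_j,\qquad \tilde\mu(g)\ge\mathcal K-CN\varepsilon_j,\qquad g_j\le Cr^2 .$$
If $T_j\le\mathcal K$, these imply
$$T_j\ge\mathcal K-Cr^2-CN\varepsilon_j. \tag{13}$$
If $T_j>\mathcal K$, then (13) is trivial.

$\bullet$ **The average error**

Let $u=y_l-y_j$ and $a=\operatorname{dist}(u,E)$. If the nearest point of $E$ is $0$, then
$$|d(u)|\ge cNa,\qquad |d(u+v)-d(u)|\le CN|v| .$$
If it is $N/2$, then
$$|d(u)|\ge ca^3/N,\qquad |d(u+v)-d(u)|\le C|v|(a+|v|)^2/N .$$
Average over the displacement $v$ under $\nu_l$. In both cases $\sigma_{jl}$ is the sign of $d(u)$ once $a\ge C_0r$, for a large constant $C_0$. So always $\operatorname{dist}(u,I_{\sigma_{jl}})\le C_0r$.

Put $\Delta=|X-y_J|+C_0r+1$, and let $\Delta'$ be its primed copy. Then $U_{\sigma_{JJ'}}(X'-y_J)$ is at most $\Delta'$, and it vanishes unless $\operatorname{dist}(X'-y_J,E)\le2\Delta'$. Using the symmetry between the two copies,
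$$\sum_j\tilde\mu_j\varepsilon_j\le\mathbb E\big[\Delta'\,\mathbf 1\{\operatorname{dist}(X'-X,E)\le2\Delta'+\Delta\}\big]\le2\,\mathbb E\big[\Delta\,\mathbf 1\{\operatorname{dist}(X'-X,E)\le3\Delta\}\big].$$
The site $X'$ is uniform and independent of $(X,\Delta)$, and $\Delta\ge1$. The right side is therefore at most $C\,\mathbb E\Delta^2/N\le Cr^2/N$. Averaging (13) over $j$ gives (10) and proves Theorem 3.2.2. $\square$
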